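\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\policy}[2]{\begin{center}\fbox{\begin{minipage}{5.9in}\textbf{#1.} #2\end{minipage}}\end{center}}

\title{A Short Proof of the Approximation Guarantees\\ for Bayesian Multi-Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha and Munagala gave constant factor approximations for finite-horizon Bayesian bandits with irrevocable decisions, adversarial order, metric switching costs, delayed feedback, maximum-of-$K$ rewards, and explore-then-exploit objectives. Their proofs follow a common plan, but most variants need structural lemmas of their own. We derive all of these approximation guarantees from four short lemmas, with the same or better factors and running times. For each variant it remains to define the load of an arm and to count the steps in which the arm is kept from playing. We solve no linear program and never restructure an optimal policy. The only nontrivial result we quote is the approximation algorithm for orienteering, which the original proof also uses.
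\end{abstract}

\section{Introduction}

We consider the finite-horizon Bayesian multi-armed bandit problem. There are $n$ independent arms. Each yields i.i.d.\ nonnegative outcomes from an unknown distribution, which is drawn from a known prior. In each of $T$ steps a policy plays at most $K\le n$ distinct arms and sees their outcomes. Arms may have budgets on their plays and on their rewards. The aim is to maximize the expected total reward, in time polynomial in $T$ and the sizes of the single-arm state spaces.

The main result of Guha and Munagala~\cite{GM13} is that this problem has constant factor approximations under each of several side constraints. They state it as one theorem per constraint, and we collect these guarantees in Theorem~\ref{main}. Our purpose is to give a simpler proof of the whole collection.

\subsection{The Recipe}

Give each single-arm policy a \emph{load}, which measures how much of the horizon it can take from other arms. Charge a price per unit of load, and let each arm maximize its reward minus its charge. Then run the arms in a fixed priority order.

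An arm that loses a fraction of the steps loses at most that fraction of its expected reward. The steps it loses are paid for by the loads of the arms ahead of it. The resulting lower bound is a sum that we evaluate once, in Section~\ref{sec:core}. This replaces the following parts of~\cite{GM13}.

\begin{description}
\item[Scheduling.] Sorting by reward per play, and the area argument, are replaced by trying an order and its reverse.
\item[Switching costs.] The exchange argument on decision trees is replaced by one conditioning step. For $K=1$, a single price and a single path suffice.
\item[Delays.] Block structured policies, their linear program, the delay-free mode and block compaction are replaced by one pacing rule, which covers both regimes of delay.
\item[Maximum rewards.] The nested Lagrangian, the shortened horizon, the three kinds of step, and the case analysis over rounded values are replaced by one price and one admission rule.
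\end{description}

\subsection{Problems, Results, and Roadmap}

\paragraph{Irrevocable policies.} The plays of each arm must occupy consecutive steps. In the \emph{adversarial order} version, the arms must also be started in an order fixed by an adversary who does not see the outcomes. The benchmark is the best unrestricted policy.

\paragraph{Metric switching costs.} The arms lie in a metric space. For $K=1$, the player starts at arm $i_0$, travels to each arm it plays, and may travel at most $L$ in total. For $K\ge2$, the arms played must be covered by $K$ paths from $i_0$, each of length at most $L$.

\paragraph{Delayed feedback.} If arm $i$ is played in step $t$, the outcome can be used from step $t+\delta_i+1$ on. Put $\delta=\max_i\delta_i$ and $y=\delta/\sqrt T$.

\paragraph{MaxMAB.} A step pays only the largest value among the arms played, and the arm showing it \emph{wins} the step. Feedback within a step comes either one play at a time or simultaneously; the benchmark always has the former. Reward budgets are charged either for all plays or only for wins.

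\paragraph{Budgeted learning.} Here $K=1$. The first $T$ plays earn nothing, and the policy then selects an arm for a single paid play.

\medskip
Let $\OPT$ be the expected reward of the best benchmark policy. A policy is a \emph{$\rho$-approximation} if it earns at least $\OPT/\rho$ in expectation. Let $N$ be the total number of transitions in the state spaces of the arms.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1]$, policies with the following approximation factors can be computed. The time is $O(N\log(nT/\epsilon))$ without switching costs, and polynomial for fixed $\epsilon$ with them.
\begin{center}\upshape\small
\begin{tabular}{llll}
 & Problem & Factor proved here & Factor in \cite{GM13}\\\hline
(a) & Irrevocable & $2$ & $2$ by LP, or $2+\epsilon$\\
(b) & Adversarial order & $3+\epsilon$ & $4$ by LP, or $4+\epsilon$\\
(c) & Switching costs, $K=1$ & $4+\epsilon$ & $4+\epsilon$\\
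 & Switching costs, $K\ge2$ & $4.5+\epsilon$ & $4.5+\epsilon$\\
(d) & Delays & $(1+\epsilon)(2+14y+16y^2)$ & $2(1+\epsilon)+32(y+y^2)$\\
 & Delays, $\delta\le T/(48\log T)$ & $4.3$ & $119+\epsilon$\\
(e) & MaxMAB, all plays charged & $4+\epsilon$ & $4+\epsilon$\\
 & \quad with simultaneous feedback & $12+\epsilon$ & $210$\\
(f) & MaxMAB, only wins charged & $20+\epsilon$ & $20+\epsilon$\\
 & \quad with simultaneous feedback & $60+\epsilon$ & $O(1)$\\
(g) & Budgeted learning, any order & $3+\epsilon$ & $3+\epsilon$\\
 & \quad with switching costs & $4+\epsilon$ & $4+\epsilon$
\end{tabular}
\end{center}
\end{theorem}

\paragraph{Scope.} The switching model for $K\ge2$ is not spelled out in~\cite{GM13}. We use the one in which its algorithm operates: $K$ paths determine the available arms, which then share the $K$ plays of each step. Also, \cite{GM13} infers from (f) that the two ways of charging budgets have optima within a constant factor of each other. Taken literally this is false; see the end of Section~\ref{sec:max}. Its integrality gap example is a separate result, which we do not revisit.

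\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:core} proves the four lemmas and parts (a) and (b). Sections~\ref{sec:metric}--\ref{sec:learn} prove the remaining parts.

\subsection{Related Work}

The closest work is~\cite{GM13}. From it we keep single-arm policies, bisection on a Lagrange multiplier, priority scheduling, the use of orienteering, and the idea of throttling simultaneous plays. The relaxation goes back to Whittle~\cite{W88}. Lemma~\ref{lost} is the decreasing returns property of Farias and Madan~\cite{FM11}, and corresponds to the Truncation Theorem of~\cite{GM13}. Reversing an order is a standard symmetrization; compare~\cite{DGV08,FM11}.

Lemma~\ref{oneprice} splits reward into charges and surplus, as in threshold proofs of prophet inequalities~\cite{SC84,DFKL20}. Guha and Munagala use this accounting for budgeted learning in \cite[Section~7]{GM13}; see also~\cite{GM09}. Part (g) is essentially their argument. Our observation is that the same computation, with a linear weight, also gives (b), (f) and the case $K=1$ of (c).

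Among later papers, Ma~\cite{Ma18} treats arms without the martingale property, using time-indexed programs. Guha~\cite{G26a} improves the factor for budgeted learning to $2/(1-e^{-2})$ when the order is free. Guha~\cite{G26b} compares delayed policies with the undelayed relaxation, and obtains a factor tending to $2$ when $\delta\log\delta=o(T)$. We therefore claim no priority for that comparison or for improving the constants in (d). We know those delay results from their statements only, and their proofs may overlap with Section~\ref{sec:delay}. Feeding delayed outcomes to an undelayed policy appears in~\cite{JGS13,GM13}, and geometric growth is familiar from batched bandits, for example~\cite{KO21}.

\section{Preliminaries: Tapes, Budgets and Plans}\label{sec:prelim}

\paragraph{Tapes and budgets.} Draw the outcomes $X_1,X_2,\dots$ of each arm in advance, and call this sequence its \emph{tape}. The $t$-th play of the arm reads $X_t$. The tapes are independent, and each is exchangeable. The state of an arm is the multiset of outcomes read so far.

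A play budget limits arm $i$ to $T_i$ plays. To allow reward budgets, let the $t$-th play pay
\[
Y_t=g(X_t,\;X_1+\dots+X_{t-1}),
\]
where $g=g_i\ge0$ is nonincreasing in its second argument. Without a budget, $g(x,z)=x$. With a budget $B_i$, we may take $\min\{x,(B_i-z)^+\}$ or $x\,\one[z<B_i]$.

We have $Y_{t+2}\le g(X_{t+2},X_1+\dots+X_t)$. Given $X_1,\dots,X_t$, the right side has the same law as $Y_{t+1}$. Hence
\begin{equation}\label{super}
r_t=\E[Y_{t+1}\mid X_1,\dots,X_t]\quad\text{is a nonnegative supermartingale.}
\end{equation}
Outside Section~\ref{sec:max} we use only independence and \eqref{super}. Those results therefore also hold for general Markov arms with nonnegative martingale rewards, on taking $Y_{t+1}=r_t$.

\paragraph{Plans.} A \emph{single-arm policy} may first toss a private coin. It then plays its arm $\tau\le\min\{T,T_i\}$ times, where $\tau$ is a stopping time. The \emph{null} policy does nothing. Each problem assigns to such a policy a reward and a \emph{load}, both functions of its coin and tape. Until Section~\ref{sec:max}, the reward is $Y_1+\dots+Y_\tau$ and the load is $\tau/(KT)$.

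A \emph{plan} consists of one policy per arm, with independent coins. Let $R_i$ be the expected reward and $Z_i$ the load of policy $i$ when it runs alone to completion. The $Z_i$ are independent. Write
\[
s_i=\E Z_i,\qquad R=\sum_iR_i,\qquad S=\sum_is_i,\qquad Z_{<i}=\sum_{j<i}Z_j,\qquad s_{<i}=\E Z_{<i},
\]
where the arms are numbered in the priority order being used.

Let $\mu$ be the largest expected payment of a first play. We may assume $0<\mu\le\OPT$. In every problem below, a deterministic policy that is not null has expected reward at most $T\mu$ and load at least $1/(KT)$. So every plan satisfies
\begin{equation}\label{range}
R_i\le KT^2\mu\, s_i .
\end{equation}
We rescale $\epsilon$ by constant factors without comment.

\section{Irrevocable Policies and the Four Lemmas}\label{sec:core}

\subsection{Prices}

For a price $\lambda\ge0$, let $\LL_i(\lambda)$ be a policy for arm $i$ that maximizes the \emph{surplus} $R_i-\lambda s_i$, and let $Q_i(\lambda)\ge0$ be the maximum. Backward induction finds all these policies, with their $R_i$ and $s_i$, in time $O(N)$. In terms of state rewards $r_u$ and transition probabilities $p_{uv}$, the recursion is
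\[
G(u)=\max\Big\{0,\ r_u-\frac{\lambda}{KT}+\sum_vp_{uv}G(v)\Big\},
\]
with $G(u)=0$ where no further play is allowed.

\begin{lemma}[Upper bound]\label{dual}
Suppose that the total load of the optimal policy is always at most $c$, and let $V$ be the random set of arms it uses. Then $\OPT\le c\lambda+\E\sum_{i\in V}Q_i(\lambda)$.
\end{lemma}
\begin{proof}
Fix the policy's coins and all tapes except that of arm $i$. This determines whether $i\in V$, since tape $i$ is not read before the arm is first used. It also turns the treatment of arm $i$ into a single-arm policy. So the expected surplus from arm $i$ is at most $\Pr[i\in V]\,Q_i(\lambda)$. Sum over $i$ and add back the charges, which total at most $c\lambda$.
\end{proof}

\begin{definition}
A \emph{$(c,\alpha)$-oracle} takes a price $\lambda\ge0$ and returns a plan whose surpluses $q_i=R_i-\lambda s_i$ are nonnegative, and whose total surplus $Q=\sum_iq_i$ satisfies $\OPT\le c\lambda+\alpha Q$.
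\end{definition}

By Lemma~\ref{dual}, returning the policies $\LL_i(\lambda)$ is a $(c,1)$-oracle. For the present load, $c=1$.

At the price $2KT^2\mu$, any oracle returns $S=Q=0$, by \eqref{range}. Suppose a condition on the output holds at price $0$ and fails at this price. Bisection, with $O(\log(nT/\epsilon))$ calls, finds prices
\[
\lambda^-<\lambda^+\le\lambda^-+\epsilon\mu
\]
such that the condition holds at $\lambda^-$ and fails at $\lambda^+$. No monotonicity is needed. We mark the two resulting plans by superscripts $\pm$.

\subsection{Lost Steps}

In a schedule of a plan, arm $i$ is \emph{unfinished} while it has made fewer than $\tau_i$ plays. It \emph{loses} a step if it is unfinished and is not played in that step.

\begin{lemma}[Lost steps]\label{lost}
Suppose that arm $i$ loses at most $D$ steps, where $D$ is independent of its coin and tape. Then the plays it makes have expected reward at least $\E[(1-D/T)^+]\,R_i$.
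\end{lemma}
\begin{proof}
Condition on the coin. Play $t+1$ contributes $a_t=\E[r_t\one[\tau>t]]$ to $R_i$. By \eqref{super},
\[
a_{t+1}\le\E[r_{t+1}\one[\tau>t]]\le a_t .
\]
So for each $h\le T$, the first $h$ of the $T$ contributions sum to at least $(h/T)R_i$. The arm makes at least $\min\{\tau,h\}$ plays for $h=\lceil(T-D)^+\rceil$. This $h$ is independent of the arm, and rewards are nonnegative. Average over $h$.
\end{proof}

\subsection{Two Ways to Use an Oracle}

The first way works in any order. The second gives better factors when we may choose the order.

\begin{lemma}[One price]\label{oneprice}
Let $\phi(z)=(1-z)^+$ and $k=2$, or let $\phi(z)=\one[z<1]$ and $k=1$. Bisection finds an output of a $(c,\alpha)$-oracle such that, in every order,
\[
\sum_i\E[\phi(Z_{<i})]\,R_i\ \ge\ \Big(\frac1{kc+\alpha}-\epsilon\Big)\OPT .
\]
Here the $Z_i$ may be any independent nonnegative variables with means $s_i$.
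\end{lemma}
\begin{proof}
Consider the plan returned at price $\lambda$, and let $Z=\sum_iZ_i$. Since $Z_i$ is independent of $Z_{<i}$ and $\phi$ is nonincreasing,
\[
\sum_i\E[\phi(Z_{<i})]\,R_i=\E\sum_i\phi(Z_{<i})(q_i+\lambda Z_i)\ \ge\ \E\Big[\phi(Z)\,Q+\lambda\int_0^Z\phi(z)\,dz\Big].
\]
The bracket is always at least $\min\{Q,\lambda/k\}$. For $k=2$, it equals $xQ+(1-x^2)\lambda/2$ with $x=\phi(Z)\in[0,1]$. For $k=1$, it is at least $Q$ if $Z<1$ and equals $\lambda$ otherwise.

Bisect on the condition $Q\ge\lambda/k$. The plan at $\lambda^-$ achieves at least $\lambda^-/k\ge\lambda^+/k-\epsilon\OPT$. Failure at $\lambda^+$ gives $\OPT\le(kc+\alpha)\lambda^+/k$.
\end{proof}

\begin{lemma}[Two prices]\label{twoprices}
(i) Given a $(c,1)$-oracle with $c\ge1$, bisection yields a plan with $S\le1$ and $R\ge(1/c-\epsilon)\OPT$.

(ii) For any plan, one of the orders $1,\dots,n$ and $n,\dots,1$ satisfies
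\[
\sum_is_{<i}R_i\le\tfrac12\Big(SR-\sum_is_iR_i\Big).
\]
\end{lemma}
\begin{proof}
(i) If the plan at price $0$ has $S\le1$, take it. Otherwise bisect on $S>1$, and choose $p$ with $pS^-+(1-p)S^+=1$. Each arm independently follows the plan at $\lambda^-$ with probability $p$, and the plan at $\lambda^+$ otherwise. Then $S=1$. Since $\OPT\le c(\lambda^++Q^\pm)$,
\[
R^\pm=Q^\pm+\lambda^\pm S^\pm\ge\OPT/c-\lambda^++\lambda^-S^\pm .
\]
Averaging gives $R\ge\OPT/c-(\lambda^+-\lambda^-)$.

(ii) The left sides for the two orders add up to $\sum_i(S-s_i)R_i$.
\end{proof}

\subsection{The Final Policy}

\policy{Priority schedule}{In each step, play the first $K$ unfinished arms, or all of them if fewer remain.}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
The schedule is irrevocable and starts the arms in order. Arm $i$ loses a step only when $K$ earlier arms are played, so it loses at most $\sum_{j<i}\tau_j/K=TZ_{<i}$ steps. By Lemma~\ref{lost}, the expected reward is at least
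\begin{equation}\label{value}
\sum_i\E[(1-Z_{<i})^+]\,R_i\ \ge\ R-\sum_is_{<i}R_i .
\end{equation}
Lemma~\ref{oneprice} with $k=2$ and $c=\alpha=1$ gives (b).

For (a), Lemma~\ref{twoprices} gives reward at least $\frac12(R+\sum_is_iR_i)$, where $R\ge(1-\epsilon)\OPT$. This already proves a factor $2+O(\epsilon)$. To obtain exactly $2$, take $\epsilon=1/(4nKT^2)$. By \eqref{range} and Cauchy--Schwarz,
\[
\sum_is_iR_i\ge\frac{R^2}{nKT^2\mu}\ge\epsilon\,\OPT,
\]
because $R\ge\OPT/2$ and $\mu\le\OPT$.
\end{proof}

\paragraph{Remark.} We used $\OPT$ only through $\mu\le\OPT$ and the oracle inequality. Both also hold for the value of the weakly coupled relaxation, which bounds the total load only in expectation. So, as in~\cite{GM13}, the guarantees hold against that relaxation.

\section{Bandits with Metric Switching Costs}\label{sec:metric}

Delete the arms farther than $L$ from $i_0$, so that $\mu\le\OPT$ still holds. We quote one result.

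\begin{theorem}[Chekuri, Korula and P\'al~\cite{CKP12}]\label{ckp}
Fix $\epsilon>0$. Given a finite metric with nonnegative prizes on its points, a root and a bound $L$, one can find in polynomial time a path from the root, of length at most $L$, whose prize is at least $1/(2+\epsilon)$ times that of the best such path.
\end{theorem}

(It is stated there for unit prizes and two given endpoints. For this form, try every endpoint, scale and round the prizes, and replace each point by as many copies as its prize.)

\subsection{One Play per Step}

\begin{proof}[Proof of Theorem~\ref{main}(c) for $K=1$]
Apply Theorem~\ref{ckp} with prizes $Q_i(\lambda)$. Return $\LL_i(\lambda)$ for the arms on the path, and the null policy for the others. The set $V$ in Lemma~\ref{dual} always lies on a feasible path, so this is a $(1,2+\epsilon)$-oracle.

Run the priority schedule on the plan from Lemma~\ref{oneprice}, in the order of its path. It travels at most $L$, by the triangle inequality. By \eqref{value}, its factor is $2c+\alpha+O(\epsilon)=4+O(\epsilon)$.
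\end{proof}

\subsection{Several Plays per Step}

\begin{proof}[Proof of Theorem~\ref{main}(c) for $K\ge2$]
As in~\cite{BCKLMM07}, apply Theorem~\ref{ckp} $K$ times, each time setting the prizes already collected to zero. Assign each arm to the first path that contains it. Each call closes at least a $1/((2+\epsilon)K)$ fraction of the gap to the best $K$ paths. Since $1-e^{-1/2}>1/2.55$, for small $\epsilon$ this gives a $(1,2.55)$-oracle. Lemma~\ref{oneprice} already yields $4.55+\epsilon$. To reach $4.5+\epsilon$ we combine paths from two prices.

By \eqref{value} and Lemma~\ref{twoprices}(ii), a plan with $S=u\le1$ and total surplus at least $m$ at price $\lambda$ earns at least
\[
h(m,u)=(1-u/2)(m+\lambda u),
\]
which is concave in $u$. If the plan at price $0$ has $S\le0.8$, it earns at least $0.6\,\OPT/2.55$, which suffices. Otherwise bisect on $S>0.8$, and put $\lambda=\lambda^-$ and $Q=Q^+$. Then $(1-\epsilon)\OPT\le\lambda+2.55Q$. Scale the rewards so that $\lambda+2.55Q=9$. It is enough to earn $2$.

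If $Q\ge2$, use the plan at $\lambda^+$. It earns at least $\min\{h(Q,0),h(Q,0.8)\}$, where $h(Q,0)=Q\ge2$ and $h(Q,0.8)\ge0.6\cdot9/2.55>2$.

If $Q<2$, let $\beta=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$. From the plan at $\lambda^+$, keep the $(1-\beta)K$ paths of largest surplus, and make all other arms null. Add the $\beta K$ paths of largest expected load from the plan at $\lambda^-$. Each arm on an added path switches to $\LL_i(\lambda)$ independently with probability $p$.

The total surplus at price $\lambda$ is at least $(1-\beta)Q$, because switching cannot lower it. The expected load is at most $0.8$ for $p=0$ and at least $0.8\beta$ for $p=1$. So some $p$ gives an expected load $u\in[0.8\beta,0.8]$. With $\lambda=9-2.55Q$, the bound $h((1-\beta)Q,u)$ is affine in $Q\in[0,2]$, so we check the two ends.
\begin{itemize}
\item At $Q=0$ it is $9u(1-u/2)\ge2.08$, since $u\ge4/15$.
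\item At $Q=2$ it is at least $2.4$ for $u=0.8$, and it equals $2+0.32\beta-0.448\beta^2\ge2$ for $u=0.8\beta$. Concavity covers the values between.\qedhere
\end{itemize}
\end{proof}

\section{Bandits with Delayed Feedback}\label{sec:delay}

Delays cannot help a policy, so in this section let $\OPT$ be the optimum without delays. Assume $\delta\ge1$. We take a plan for the undelayed problem and let each arm run ahead of its feedback by a factor $1+\eta$, where $\eta>0$. As in~\cite{GM13}, an arm whose reward budget is spent may still be played, for no payment.

\policy{Paced schedule}{Suppose arm $i$ has made $a$ plays and has received $m$ outcomes. Call it \emph{ready} if
\[
\tau_i>m,\qquad a<T_i,\qquad\text{and}\qquad a+1\le(1+\eta)(m+1).
\]
In each step, play the first $K$ ready arms, or all of them if there are fewer.}

The $m$ outcomes received determine whether $\tau_i>m$, so this schedule respects the delays.

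\begin{proof}[Proof of Theorem~\ref{main}(d)]
A ready arm has $a+1\le(1+\eta)\tau_i$, so each arm $j$ makes at most $(1+\eta)\tau_j$ plays. Hence arm $i$ is ready but not played in at most $(1+\eta)TZ_{<i}$ steps.

In every other lost step the arm \emph{waits}: it is unfinished, so the first two conditions hold, but $a+1>(1+\eta)(m+1)$. At such a step $\eta(m+1)<a-m\le\delta$. After $\delta$ more steps all $a$ outcomes have arrived, so $m+1$ has grown by a factor greater than $1+\eta$.

Cover the waiting steps greedily by disjoint intervals of $\delta$ steps, each beginning with a waiting step. The values of $m+1$ at their beginnings are positive integers below $\delta/\eta$, and each exceeds $1+\eta$ times the previous one. So there are at most $\delta/\eta$ intervals, and at most $\log_2(2\delta)$ when $\eta=1$. Thus the arm waits at most $\gamma T$ steps, where we may take
\[
\gamma=y^2/\eta\quad\text{for any }\eta,\qquad\text{or}\qquad\gamma=\delta\log_2(2\delta)/T\quad\text{for }\eta=1 .
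\]

Suppose $\gamma<1$. Take the plan and order of Lemma~\ref{twoprices}, with $c=1$. Keep each policy independently with probability $p=(1-\gamma)/(1+\eta)$, and otherwise make it null. By Lemma~\ref{lost}, the paced schedule earns at least
\[
\sum_i\big(1-\gamma-(1+\eta)p\,s_{<i}\big)\,pR_i\ \ge\ \frac{(1-\gamma)^2}{2(1+\eta)}\,R .
\]
So the factor is $2(1+\eta)/(1-\gamma)^2$, up to a factor $1+\epsilon$. It remains to choose $\eta$.

For $\eta=y+2y^2$ we have $\gamma=y/(1+2y)$, and
\[
(1-\gamma)^{-2}=\Big(1+\frac y{1+y}\Big)^2\le\min\{1+3y,\,4\}.
\]
The factor is then at most $2(1+3y)+8\eta=2+14y+16y^2$.

For $\eta=1$, the hypothesis $\delta\le T/(48\log T)$ gives $\gamma\le1/29$, with logarithms in base $2$ or $e$. So does the alternative hypothesis $T\ge21(2\delta+1)(1+\log\delta)$ used in~\cite{GM13}. The factor is then at most $4(29/28)^2<4.3$.
\end{proof}

\section{MaxMAB: Collecting Only the Maximum}\label{sec:max}

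A single-arm policy may now \emph{claim} a payment after seeing it, and its reward is the sum of its claims. If it makes $C$ claims, its load is
\[
Z=(\tau/K+bC)/T .
\]
We take $b=1$ when our feedback comes one play at a time, and $b=2$ when it is simultaneous. Our policies claim exactly the payments above a threshold $\theta$, which may depend on their coin. The function $g\,\one[g>\theta]$ is again nonnegative and nonincreasing in its second argument. So \eqref{super} and Lemma~\ref{lost} apply to claims.

\subsection{The Two Schedules}

\policy{One at a time}{In each step, play the unfinished arms in order, stopping at the first claim or after $K$ plays.}

Whenever arm $i$ loses a step, earlier arms make a claim or $K$ plays. So it loses at most $TZ_{<i}$ steps. Every claim is the first of its step. Hence the expected sum of the first claims of all steps is at least the left side of \eqref{value}.

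\policy{Simultaneous}{Give each unfinished arm $j$ the weight $1/K+2p_j$, where $p_j$ is the posterior probability that its next play is claimed. Admit these arms in order as long as the weight already admitted is below $1$. Play the admitted arms.}

At most $K$ arms are admitted. Let $TZ'_j$ be the sum of the weights of the $\tau_j$ plays that policy $j$ makes when run alone. Then $Z'_j$ depends only on arm $j$, and $\E Z'_j=s_j$. Whenever arm $i$ loses a step, earlier arms use weight at least $1$. So it loses at most $TZ'_{<i}$ steps.

When arm $i$ is admitted, the earlier admitted arms have $\sum_jp_j<1/2$. Given the past, their outcomes are independent of its own. So a claim by arm $i$, whatever its value, is the first of its step with probability at least $1/2$. Hence the expected sum of first claims is at least \emph{half} the left side of \eqref{value}, with $Z'$ in place of $Z$.

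\subsection{All Plays Are Charged}

\begin{proof}[Proof of Theorem~\ref{main}(e)]
Regard the wins of the optimal policy as claims. Its total load is then at most $1+b$. At price $\lambda$, a policy of maximum surplus claims exactly the payments above $\theta=b\lambda/T$. We find it by the recursion of Section~\ref{sec:core}, with $r_u$ replaced by $\E[(Y-\theta)^+\mid u]$. By Lemma~\ref{dual}, this is a $(1+b,1)$-oracle.

Lemma~\ref{twoprices} makes \eqref{value} at least $\OPT/(2+2b)-\epsilon\OPT$. A step pays at least its first claim. Up to $O(\epsilon)$, the factor is therefore $4$ for $b=1$ and $2\cdot6=12$ for $b=2$.
\end{proof}

\subsection{Only Wins Are Charged}

Now $Y_t=X_t$, where a value above $B_i$ counts as $B_i$. The \emph{income} from arm $i$ is the smaller of $B_i$ and the sum of its winning values. The objective is the total income.

\begin{proof}[Proof of Theorem~\ref{main}(f)]
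At price $\lambda$, put $\theta=(1+b)\lambda/T$. Consider the policies that claim every value above $\theta$ and stop, at the latest, when their claims reach $B_i$. For each arm, return one that maximizes $\Delta_i=R_i-\theta\,\E\tau_i/K$; thus $\Delta_i\ge0$. The state determines the sum of claims so far, so this takes time $O(N)$.

Let $H_i$ be the amount that this rule would claim from the plays that the optimal policy makes on arm $i$. Either $H_i\ge B_i$, or $H_i$ includes every value above $\theta$. In both cases the optimal policy's income from arm $i$ is at most $H_i$ plus $\theta$ per win. There are at most $T$ wins and $KT$ plays. Conditioning as in Lemma~\ref{dual} gives
\[
\OPT\le2\theta T+\sum_i\Delta_i .
\]
Each claim exceeds $\theta$, so $R_i\ge\theta\,\E C_i$, and
\[
(1+b)(R_i-\lambda s_i)=\Delta_i+b\,(R_i-\theta\,\E C_i)\ge\Delta_i .
\]
We thus have a $(2+2b,\,1+b)$-oracle. By Lemma~\ref{oneprice}, the left side of \eqref{value} is at least $\OPT/(5+5b)-\epsilon\OPT$, with either $Z$ or $Z'$.

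All arms share one threshold. So in a step with a claim, the winning value is itself a claim and is at least the first claim. The claims of arm $i$ total less than $2B_i$, so its income is at least half the sum of its winning claims. Up to $O(\epsilon)$, the factor is $2\cdot10=20$ for $b=1$ and $2\cdot2\cdot15=60$ for $b=2$.
\end{proof}

\paragraph{Remark.} This policy, like the one in~\cite{GM13}, counts every value above its threshold against the budget and ignores the rest. Charging the small values too can cost an unbounded factor.

Let $n=K=T=m^2$ and $B_i=m$, and let each play independently show $m$ with probability $1/T$ and $1$ otherwise. If all plays are charged, each arm has at most $m$ paid plays, so $\OPT\le T+nm\cdot m/T=2T$. If only wins are charged, play all arms in every step. With constant probability, a given arm is at some step the only one to show $m$. Hence $\OPT=\Omega(T^{3/2})$.

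\section{Budgeted Learning}\label{sec:learn}

On stopping, a single-arm policy may \emph{select} its arm. Its reward is $r_\tau$ if it does so and $0$ otherwise. Its load is $\tau/T+\one[\text{selects}]$. The recursion for $\LL_i(\lambda)$ becomes
\[
G(u)=\max\Big\{0,\ r_u-\lambda,\ -\frac\lambda T+\sum_vp_{uv}G(v)\Big\},
\]
without the last term where no further play is allowed.

\policy{Selection schedule}{Run the policies in order until one selects its arm. If a policy asks for a play after all $T$ plays have been used, select its arm and stop.}

\begin{proof}[Proof of Theorem~\ref{main}(g)]
Arm $i$ is reached whenever $Z_{<i}<1$. Condition on the earlier arms, and suppose that $h$ plays remain. If the policy is interrupted, we receive $r_h$. By \eqref{super} and optional stopping, this is at least the conditional expected reward of finishing it. So the schedule earns at least $\sum_i\Pr[Z_{<i}<1]\,R_i$.

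The total load of the optimal policy is at most $2$, so Lemma~\ref{dual} gives a $(2,1)$-oracle. With switching costs, where the final play also requires travel, Theorem~\ref{ckp} gives a $(2,2+\epsilon)$-oracle as in Section~\ref{sec:metric}. Lemma~\ref{oneprice} with $k=1$ yields the factors $3+O(\epsilon)$ and $4+O(\epsilon)$.
\end{proof}

\section{Conclusions}

Every part of Theorem~\ref{main} comes from one comparison. Pricing the load bounds the optimum from above, and the same load bounds what each arm takes from the arms behind it. We have not optimized the constants for MaxMAB.

The argument leaves two cases open. One is a constant factor when delays are a constant fraction of $T$. The other is the factor $4.5$ for switching costs when each of the $K$ paths may supply only one play per step.

\begin{thebibliography}{99}\small
\bibitem{BCKLMM07} A.~Blum, S.~Chawla, D.~Karger, T.~Lane, A.~Meyerson, and M.~Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. \emph{SIAM J. Comput.}, 37(2), 2007.
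\bibitem{CKP12} C.~Chekuri, N.~Korula, and M.~P\'al. Improved algorithms for orienteering and related problems. \emph{ACM Trans. Algorithms}, 8(3), 2012.
\bibitem{DGV08} B.~Dean, M.~Goemans, and J.~Vondr\'ak. Approximating the stochastic knapsack problem: The benefit of adaptivity. \emph{Math. Oper. Res.}, 33(4), 2008.
\bibitem{DFKL20} P.~D\"utting, M.~Feldman, T.~Kesselheim, and B.~Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. \emph{SIAM J. Comput.}, 49(3), 2020.
\bibitem{FM11} V.~Farias and R.~Madan. The irrevocable multiarmed bandit problem. \emph{Oper. Res.}, 59(2), 2011. arXiv:0806.4133.
\bibitem{G26a} S.~Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.
\bibitem{G26b} S.~Guha. Planned restlessness: Delayed meta bandits with budgets. arXiv:2610.38955, 2026.
\bibitem{GM09} S.~Guha and K.~Munagala. Multi-armed bandits with metric switching costs. In \emph{ICALP}, 2009.
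\bibitem{GM13} S.~Guha and K.~Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
\bibitem{JGS13} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.
\bibitem{KO21} C.~Kalkanli and A.~\"Ozg\"ur. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.
\bibitem{Ma18} W.~Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. \emph{Math. Oper. Res.}, 43(3), 2018. arXiv:1306.1149.
\bibitem{SC84} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.}, 12(4), 1984.
\bibitem{W88} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
\end{thebibliography}

\end{document}
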